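# Latent Classes as Error-Correcting Codes: Identifiable Constrained Latent Structure Models beyond Kruskal's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretable models for multivariate categorical data often let latent classes share conditional probability tables. Sharing puts the truth in a null set, about which generic uniqueness theorems for tensors say nothing. Existing guarantees against unrestricted alternatives stop when the number of classes reaches about the square root of the number of cells. We remove this limit. In the constrained latent class model of Gu and Dunson, identifiability requires every group of classes to influence at least as many moments as it has members. When a fixed fraction of each class's $p$ tables are free, we prove that this counting condition is also sufficient, up to a factor $\exp\{O(\log^2 p)\}$. For almost all parameters, no other latent class model with as few classes, constrained or not, then gives the same distribution. Random constraint matrices consequently have a sharp identifiability threshold. When the baseline is known or satisfies a majority condition, strict identifiability holds if and only if the columns of the constraint matrix form a code that corrects one asymmetric error. The largest strictly identifiable model has of order $2^p/p$ classes. We give applications to multilayer models.

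## 1 Introduction

Test responses, symptom checklists, genotypes and species records all consist of many categorical measurements on each subject. A latent class model (LCM) assigns each subject to one of $H$ classes, within which the $p$ measurements are independent. A large collection of classes is easier to interpret when its members have something in common. Since Goodman (1974), the usual device has been to let different classes share conditional probability tables. Cognitive diagnosis models, sparse tensor factorizations and the layers of discrete deep generative models all have this form.

Gu and Dunson (2023) built an identifiability theory for deep models on this observation. They wrote each layer of a *Bayesian Pyramid* as a constrained latent class model (CLCM), in which a binary matrix $\mathbf S$ records which tables equal a baseline. They then gave conditions on $\mathbf S$ under which the theorem of Kruskal (1977) applies. This route excludes every other LCM of the same size, so the constraints can be learned from the data. Its cost is that two disjoint groups of variables must each separate all the classes. With $d$ categories per variable this forces $H\le d^{p/2}$, although the contingency table has $d^p$ cells. The same requirement makes the layers of a pyramid shrink geometrically.

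Is the square root a real limit? For unconstrained models with generic parameters it is not (Bocci et al., 2014; Casarotti and Mella, 2023). As Gu and Dunson stress, however, equality constraints confine the truth to a null set, where those results do not apply. Comparing dimensions does not help either. If half of the tables are constrained, an unconstrained model with $H/2$ classes has about as many parameters as the truth.

We answer the question by treating the latent classes as words of an error-correcting code. There are two main results.

The first concerns generic identifiability among *all* LCMs with at most $H$ classes. We show that it holds under arbitrary equality constraints, provided that each class keeps a fixed fraction of its tables to itself and the constraints are compatible with a code of logarithmic distance (Theorem 1). For such CLCMs, this matches a necessary counting condition up to a factor $\exp\{O(\log^2p)\}$ (Theorem 2). The number of classes can be as large as $d^{(1-o(1))p}$.

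The second concerns strict identifiability, with no exceptional parameters. When the baseline is known or satisfies a majority condition, we give a necessary and sufficient condition that is checked by comparing pairs of columns of $\mathbf S$ (Theorem 3). It follows that the least number of variables supporting a strictly identifiable CLCM with $H$ classes is $\log_2H+\log_2\log_2H+O(1)$.

Section 2 sets up the models and reviews related work. Section 3 states the main results, Section 4 applies them to layers of binary latent variables, and Section 5 describes what remains open. All proofs are in the Supplement that follows the references.

## 2 Latent Class Models with Shared Tables

### 2.1 Restricted and Constrained Latent Class Models

Write $[m]=\{1,\dots,m\}$. The observation $\boldsymbol y=(y_1,\dots,y_p)$ lies in $\mathcal U=\{0,\dots,d-1\}^p$, where $d\ge2$. We call the elements of $\mathcal U$ *words*. The support of a word $u$ is $\operatorname{supp}u=\{j:u_j\neq0\}$, and $|u|$ is the size of the support. A Hamming ball of radius $m$ contains $v_m=\sum_{i\le m}\binom pi(d-1)^i$ words.

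An LCM with proportions $\nu_h$ and tables $\lambda_{j,h}$ is given by

$$
\mathbb P(\boldsymbol y=u)=\sum_{h=1}^H\nu_h\prod_{j=1}^p\lambda_{j,h}(u_j). \tag{1}
$$

The true proportions and table entries are assumed to be positive.

A *restricted* LCM specifies a partition of $[H]$ for each variable $j$, and classes in the same block have the same table for $j$. Its parameters are $\boldsymbol\nu$ and one table per block. Variable $j$ is *private* to class $h$ if $\{h\}$ is a block.

The CLCM is the special case determined by a matrix $\mathbf S\in\{0,1\}^{p\times H}$ and baseline tables $b_1,\dots,b_p$. Identify column $h$ with the set $S_h=\{j:S_{j,h}=1\}$. The constraints are

$$
\lambda_{j,h}=b_j\ \text{ for } j\notin S_h,\qquad \lambda_{j,h}\neq b_j\ \text{ for } j\in S_h. \tag{2}
$$

The tables with $j\in S_h$ are otherwise free, so these variables are private to $h$.

### 2.2 Reformulating the Model as a Polynomial Identity

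Introduce indeterminates $x_{j,c}$ for $j\in[p]$ and $c\in[d-1]$, and put $x_{j,0}=0$. Let $\mathcal R$ be the ring of real polynomials in these indeterminates, subject to $x_{j,c}x_{j,c'}=0$ for all $j,c,c'$, including $c=c'$. The monomials $x^u=\prod_{j\in\operatorname{supp}u}x_{j,u_j}$ form a basis of $\mathcal R$.

Represent a distribution $P$ by $\widehat P=\mathbb E\prod_j(1+x_{j,y_j})$. The coefficients of $\widehat P$ are marginal probabilities, and $P\mapsto\widehat P$ extends to a linear bijection from signed measures on $\mathcal U$ to $\mathcal R$. Model (1) becomes

$$
\widehat P=\sum_h\nu_hf_h,\qquad f_h=\prod_{j=1}^p\Big\{1+\sum_{c\ge1}\lambda_{j,h}(c)\,x_{j,c}\Big\}.
$$

We call $f_h$ a *class polynomial*. It is invertible in $\mathcal R$, and

$$
\partial f_h/\partial\lambda_{j,h}(c)=x_{j,c}\,f_h. \tag{3}
$$

In a CLCM, let $f_0$ be the class polynomial of the baseline tables. Then

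$$
f_h/f_0=\prod_{j\in S_h}(1+a_{j,h}),\qquad a_{j,h}=\sum_{c\ge1}\{\lambda_{j,h}(c)-b_j(c)\}\,x_{j,c}\neq0. \tag{4}
$$

The coefficients of $\widehat P/f_0$ are the moments centered at the baseline. By (4), class $h$ influences the moment indexed by $u$ only if $\operatorname{supp}u\subseteq S_h$. This centering is the marginal-probability transformation used by Xu (2017) and by Gu and Dunson (2023, Proposition 2).

### 2.3 Connections to Earlier Work

Allman et al. (2009) derived generic identifiability of LCMs from Kruskal's theorem. For CLCMs, the generic condition of Gu and Dunson (2023, Theorem 2) implies $H\le2^{p/2}$. Their strict condition on $\mathbf S$ alone, Corollary 1, implies $H\le2^{p/3}$. Later work has relaxed the graph structure considerably, but still uses more than $2K$ variables for $K$ binary latent traits (Lee and Gu, 2025a,b; Zhang et al., 2026). Kruskal-type criteria for a specified tensor likewise reach only order $d^{p/2}$ components (Chiantini et al., 2017; Lovitz and Petrov, 2023).

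Exact criteria are known for Boolean models when the competing model has the same form (Gu and Xu, 2019; Lin and Xu, 2026). Gu and Xu (2020) give sufficient conditions for general constraint matrices. Baseline tables also underlie the sparse factorizations of Zhou et al. (2015).

Our proofs draw on several ideas from other fields. Differentiating a decomposition goes back to Terracini (1911). Codes were used to compute dimensions of unconstrained mixture models by Catalisano et al. (2002) and Draisma (2008). Multiplying a space of polynomials by monomials and counting leading terms is the method of shifted partial derivatives (Kayal, 2012). Our treatment of an unknown baseline was suggested by the uniqueness of optimal destabilizing flags in invariant theory (Kempf, 1978). To our knowledge, Proposition 1 below, which turns such a count into exact uniqueness, is new.

## 3 Identifiability and the Code Structure behind Constrained Latent Class Models

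### 3.1 Generic Identifiability and Posterior Consistency

We begin with the algebraic fact that replaces Kruskal's theorem. Given $s\ge2$, let $q\ge2$ be an integer such that

$$
\binom{p-s}{q}\le(pd)^{-4}\binom pq. \tag{5}
$$

Since $\binom{p-s}{q}\le e^{-sq/p}\binom pq$, one may always take $q=\lceil4(p/s)\log(pd)\rceil$.

**Proposition 1.** *Let $f_1,\dots,f_H$ and $g_1,\dots,g_H$ be class polynomials, and put*

$$
\mathcal G_m=\operatorname{span}\{x^ug_i:|u|\le m,\ i\in[H]\}.
$$

*Let $S_1,\dots,S_H\subseteq[p]$ each have at least $s\ge2$ elements, and let $q$ satisfy (5) and $2\le q\le p$. Suppose that*

*(a) the products $x^uf_h$, for $|u|\le q$ and $h\in[H]$, are linearly independent;*

*(b) $\mathcal G_1$ contains every $f_h$, and every $x_{j,c}f_h$ with $j\in S_h$.*

*Then $g_1,\dots,g_H$ is a permutation of $f_1,\dots,f_H$.*

**Remark 1.** Nothing is assumed about the position of the competing classes $g_i$. The proof counts the linear relations among the products $x^ug_i$ in two ways. Each dimension of the span of the true classes that lies outside $\mathcal G_0$ forces many relations. The same dimension leaves room for only a few, because almost every monomial of degree $q$ involves a variable in $S_h$. The two counts are compatible only if there is no such dimension.

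**Definition 1 (Generic Identifiability).** A parameter value is *identifiable among all LCMs* if every LCM with at most $H$ classes and the same distribution is a relabeling of it. The competing LCM need not satisfy any constraints, and it may have zero entries. A restricted LCM is *generically identifiable* if this holds for Lebesgue almost every point of its own parameter space.

At almost every point, different blocks have different tables. Generic identifiability therefore also recovers the pattern of ties, and it identifies $H$ as the least number of classes that fits.

Call words $z_1,\dots,z_H\in\mathcal U$ *compatible* with a restricted LCM if $z_{h,j}=z_{h',j}$ whenever classes $h$ and $h'$ share their table for variable $j$.

**Theorem 1 (Generic Identifiability).** *Consider a restricted LCM with $H\ge2$ classes, each having at least $s\ge2$ private variables, and let $q\ge2$ satisfy (5). Suppose there are compatible words $z_1,\dots,z_H$ whose pairwise Hamming distances exceed $2q$. Then the model is generically identifiable, and its class distributions are linearly independent for almost all parameters.*

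The words serve only as a certificate about the constraints. The true tables may be arbitrarily noisy and need not resemble them.

For a CLCM, Theorem 1 leads to a condition that is close to necessary. For a nonempty set $I$ of classes, define

$$
\mathcal M(I)=\{u\in\mathcal U:\operatorname{supp}u\subseteq S_h\text{ for some }h\in I\},\qquad \chi(\mathbf S)=\min_I\frac{|\mathcal M(I)|}{|I|}.
$$

Thus $\mathcal M(I)$ indexes the centered moments that the classes in $I$ can influence, and $\chi(\mathbf S)$ is the smallest number of moments available per class.

**Theorem 2 (Counting Criterion).** *Consider a CLCM with unknown baseline in which every column of $\mathbf S$ has at least $s\ge2$ ones.*

*(a) If $\chi(\mathbf S)<1$, no parameter value is identifiable, even when all the tables are known.*

*(b) If $\chi(\mathbf S)\ge\exp\{11(p/s)\log^2(pd)\}$, the model is generically identifiable.*

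For fixed $d$ and $s$ proportional to $p$, the bound in (b) is $\exp\{O(\log^2p)\}$, while $\chi(\mathbf S)$ can be exponential in $p$. On the exponential scale, a shortage of moments is therefore the only obstacle to identifiability. For random constraints this gives a sharp threshold.

**Corollary 1.** *Fix $d$, $\pi\in(0,1]$ and $R>0$. Let $\mathbf S$ have $H=\lfloor e^{Rp}\rfloor$ independent columns, each uniform among those with $\lfloor\pi p\rfloor$ ones. Put*

$$
R^\star=\max_{0\le t\le\pi}\psi(t),\qquad \psi(t)=-t\log t-(1-t)\log(1-t)+t\log(d-1).
$$

*If $R<R^\star$, the CLCM is generically identifiable with probability tending to one as $p\to\infty$. If $R>R^\star$, then for large $p$ no parameter value is identifiable.*

For $\pi\ge1-1/d$ we have $R^\star=\log d$. With binary variables, half of every class's tables can thus be tied to the baseline while $2^{(1-o(1))p}$ classes remain identifiable.

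Definition 1 compares the truth with a compact set of alternatives. The argument of Gu and Dunson (2023, Theorem 3) therefore carries over, including to priors that make no reference to the constraints.

**Corollary 2 (Posterior Consistency).** *Let the data be independent draws from a parameter $\theta_0$ that is identifiable among all LCMs. Take any prior on $H$-class LCMs whose support contains $\theta_0$. Then the posterior probability of every neighborhood of the set of relabelings of $\theta_0$ tends to one almost surely.*

### 3.2 Strict Identifiability

We now ask when a model has no exceptional parameters at all. Let $\mathscr S$ be a family of constraint matrices with $p$ rows. Its members may have different numbers of columns.

**Definition 2 (Strict Identifiability).** The family $\mathscr S$ is *strictly identifiable* if any two CLCMs with matrices in $\mathscr S$ and the same distribution have the same $H$, $\mathbf S$, baseline, tables and proportions, up to relabeling the classes.

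Here the competing model belongs to the same family as the truth, which was not required in Definition 1.

Call $\mathbf S$ an *asymmetric code* if

$$
\max\{|S_h\setminus S_{h'}|,\ |S_{h'}\setminus S_h|\}\ge2\qquad\text{for all }h\ne h'. \tag{6}
$$

This is the classical condition under which a column can be recovered after one of its ones is changed to a zero (Varshamov and Tenengolts, 1965).

Call $\mathbf S$ *baseline-dominant* if there is a probability distribution on its columns of largest size under which each variable is at baseline with probability greater than $1/2$. If all columns have equal size, it suffices that each baseline table is used by a majority of the classes. It also suffices that three of the largest columns are pairwise disjoint.

**Theorem 3 (Strict Identifiability).** *Suppose that the baseline is known, or that every member of $\mathscr S$ is baseline-dominant. Then $\mathscr S$ is strictly identifiable if and only if every member is an asymmetric code. The "only if" part holds without either assumption on the baseline.*

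Gu and Dunson (2023, Proposition 2) show that distinct columns make the class distributions linearly independent, so the proportions can be recovered from known tables. By Theorem 3, one further unit of separation is exactly what is needed to recover the tables as well. Given the baseline, the proof computes them from ratios of centered moments.

**Example 1.** Take as columns the 66 blocks of the Steiner system $S(4,5,11)$. Each has five ones, any two share at most three, and each variable lies in a fraction $5/11$ of them. Hence 11 binary variables strictly identify these 66 classes and their unknown baseline. For comparison, $2^{11/3}<13$ and $2^{11/2}<46$.

**Corollary 3.** *Let $H^\star(p)$ be the largest number of classes in a strictly identifiable CLCM with $p$ variables and unknown baseline. For every $d\ge2$,*

$$
\Big(\tfrac12-o(1)\Big)\frac{2^p}{p}\le H^\star(p)\le\big(2+o(1)\big)\frac{2^p}{p}.
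$$

The next example shows that the assumption on the baseline in Theorem 3 cannot be dropped, and that the null set in Theorem 1 need not be empty.

**Example 2.** Let $d=2$, and let $C\subseteq\{0,1\}^p$ be a self-dual linear code. For any $r_0,r_1\in\mathbb R^2$, expanding the right side and summing characters gives the MacWilliams identity

$$
\sum_{z\in C}\bigotimes_j r_{z_j}=\frac1{|C|}\sum_{z\in C}\bigotimes_j\{r_0+(-1)^{z_j}r_1\}.
$$

Take $r_0=(2,3)$ and $r_1=(1,1)$, and normalize. The left side is a CLCM whose columns are the words of $C$, with baseline $(2/5,3/5)$ and free tables $(1/2,1/2)$. A self-dual code is closed under complementation, so the right side is a CLCM with the same columns, baseline $(1/3,2/3)$ and free tables $(3/7,4/7)$. Strict identifiability fails, although the distance of $C$ can be proportional to $p$ (MacWilliams and Sloane, 1977, Chapter 19).

Now append $p$ variables that are private to every class. For large $p$ the enlarged model satisfies Theorem 1. The ambiguity persists at parameters where the new tables do not vary across classes.

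## 4 Identifiability of Layers of Binary Latent Variables

### 4.1 Multilayer Bayesian Pyramids

A Bayesian Pyramid has layers $\boldsymbol\alpha^{(0)}=\boldsymbol y$ and $\boldsymbol\alpha^{(m)}\in\{0,1\}^{K_m}$ for $m\in[M]$. Given layer $m$, the variables of layer $m-1$ are independent, and each depends only on its parents. Row $j$ of the binary matrix $\mathbf G^{(m)}$ lists the parents of child $j$. A child with exactly one parent is *pure*. We allow an arbitrary positive table for each configuration of the parents.

Each layer is then a restricted LCM with $2^{K_m}$ classes. A child connected to the whole layer above it is private to every class.

**Theorem 4.** *There is a constant $C$, depending only on $d$, with the following property. Suppose that, after permuting rows,*

$$
\mathbf G^{(m)}=\begin{pmatrix}\mathbf G_1^{(m)}\\ \mathbf 1\\ \mathbf G^{(m),\star}\end{pmatrix},\qquad m\in[M].
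$$

*Here $\mathbf G_1^{(m)}$ is square with unit diagonal, $\mathbf 1$ is an all-one matrix with at least $C\sqrt{K_m}\log(2K_m)$ rows, and $\mathbf G^{(m),\star}$ is arbitrary. Fix any positive distribution for the deepest layer. For almost every choice of tables, the following hold.*

*(a) For each $m$, the decomposition of the law of $\boldsymbol\alpha^{(m-1)}$ into $2^{K_m}$ classes is identifiable among all LCMs.*

*(b) Suppose also that every $\mathbf G_1^{(m)}$ is an identity matrix. Consider another pyramid with the same observed law, the same depth and no wider layers, in which every latent variable has a pure child and every edge affects its child's table. Its widths, graphs, tables and deepest-layer distribution equal the true ones, up to permuting and complementing variables within each latent layer.*

The guarantee that Kruskal's theorem gives for a layer is thus available when $K_{m-1}=K_m+O(\sqrt{K_m}\log K_m)$. The ratio of successive widths can tend to one, and the depth can be of order $\sqrt p/\log p$. The condition $K_{m-1}\ge3K_m$ allows only depth of order $\log p$.

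### 4.2 Wide Layers with Few Active Traits

Call a layer *disjunctive* if each child has a baseline table when all its parents are zero, and some other table for each remaining configuration of its parents. Noisy-OR layers have this form, as does the Boolean model of Gu and Dunson (2023, Example 3). Suppose the latent distribution is positive exactly on the patterns with at most $t$ active traits, and is otherwise arbitrary.

Call the graph *$t$-separating* if it has three properties:

- All traits have equally many children.
- Each trait has at least two children not shared with any given set of at most $t$ other traits.
- Some $3t$ traits have pairwise disjoint sets of children.

Such graphs are versions of the superimposed codes of Kautz and Singleton (1964).

**Proposition 2.** *Within the family of disjunctive layers with $t$-separating graphs, the number of traits $K$, the graph, the baseline, the latent distribution and the tables of all patterns that occur are strictly identifiable, up to permuting the traits. For every $K\ge3t$ there is such a graph with $p=O(t^2\log K)$.*

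For fixed $t$, a strictly identifiable latent layer can therefore be exponentially wider than the observed one.

## 5 Discussion

Equality constraints do not confine identifiable latent class models to the range of Kruskal's theorem. When each class has enough free tables, generic identifiability is governed by a count of moments, up to a subexponential factor. Strict identifiability is governed by error correction once the baseline is pinned down. Additional categories help only with the former: the generic theory reaches $d^{(1-o(1))p}$ classes, whereas the strict limit is of order $2^p/p$ for every $d$.

Several questions remain open.

- We have not optimized the constants in Theorems 1, 2 and 4, and Kruskal's conditions remain the better tool for small $p$. We do not know whether the factor in Theorem 2 can be made polynomial.
- Example 2 shows that distance alone cannot decide strict identifiability when the baseline is neither known nor dominant. We have no exact criterion for that case.
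- Theorem 1 needs private tables. It does not cover pyramids in which every child has few parents, or in which all tables follow a main-effect logistic model. A version requiring only the class proportions to be generic would be a step toward those models.
- The proof of Theorem 1 does not give an algorithm for finding the decomposition.

# Supplement: Technical Proofs

## S.1 Proof of Proposition 1

Let $B\subseteq[H]$ be a maximal set such that the $f_h$, $h\in B$, are linearly independent modulo $\mathcal G_0$. We first show that $B$ is empty.

Call $(r_1,\dots,r_H)\in\mathcal R^H$ a *relation* if $\sum_ir_ig_i=0$. Let $\mathcal K$ be the vector space of relations of degree at most $q$. By rank–nullity,

$$
\dim\mathcal K=Hv_q-\dim\mathcal G_q.
$$

*Step 1: an upper bound on $\dim\mathcal K$.* Every $f_h$ lies in $\mathcal G_0+\operatorname{span}\{f_{h'}:h'\in B\}$. Multiplying by monomials shows that all $Hv_q$ products in (a) lie in

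$$
\mathcal G_q+\operatorname{span}\{x^uf_h:h\in B,\ |u|\le q\}.
$$

By (b), $x^uf_h\in\mathcal G_q$ if $|u|\le q-1$. The same holds if $|u|=q$ and $\operatorname{supp}u$ meets $S_h$, because $x^uf_h$ is then a monomial of degree $q-1$ times some $x_{j,c}f_h\in\mathcal G_1$. For each $h\in B$, at most $\binom{p-s}{q}(d-1)^q$ monomials remain. Conditions (a) and (5) now give

$$
\dim\mathcal K\le|B|\binom{p-s}{q}(d-1)^q\le\frac{|B|}{(pd)^4}\binom pq(d-1)^q. \tag{S.1}
$$

*Step 2: quadratic relations.* For $h\in B$, use (b) to write

$$
f_h=\sum_i(c_{h,i}+\ell_{h,i})\,g_i,
$$

with constants $c_{h,i}$ and linear forms $\ell_{h,i}$. The vectors $\ell_h=(\ell_{h,1},\dots,\ell_{h,H})$, $h\in B$, are linearly independent. Otherwise a nontrivial combination of these $f_h$ would lie in $\mathcal G_0$.

Each $S_h$ contains a pair of variables, so some pair $\{j,j'\}$ is contained in $S_h$ for at least $|B|/\binom p2$ indices $h\in B$. Let $\mathcal L$ be the span of the corresponding $\ell_h$. Then $\dim\mathcal L\ge|B|/\binom p2$.

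Take $\ell\in\mathcal L$ and $x\in\{x_{j,1},x_{j',1}\}$. Let $f$ be the combination of the $f_h$ that corresponds to $\ell$, so that $f=\sum_i(c_i+\ell_i)g_i$ for some constants $c_i$. By (b), $xf=\sum_ir_ig_i$ with each $r_i$ of degree at most one. Hence $(x\ell_i+xc_i-r_i)_{i\in[H]}$ is a relation of the form

$$
x\ell+(\text{terms of degree at most one}). \tag{S.2}
$$

*Step 3: a lower bound on $\dim\mathcal K$.* Let $e_1,\dots,e_H$ be the coordinate vectors of $\mathcal R^H$. Order the terms $x^ue_i$ first by degree, then lexicographically by monomial, and then by $i$. Multiplication by a monomial preserves the order of the terms it does not annihilate. Also, the dimension of a subspace of $\mathcal R^H$ equals the number of distinct leading terms of its nonzero elements.

Consider one of the $\dim\mathcal L$ leading terms of $\mathcal L$, say $x_{a,c}e_i$, and an element $\ell$ that has it. Fix $x\in\{x_{j,1},x_{j',1}\}$ belonging to a variable other than $a$. There are $\binom{p-2}{q-2}(d-1)^{q-2}$ monomials $x^u$ of degree $q-2$ that involve neither variable $a$ nor the variable of $x$. Multiplying (S.2) by any of them gives an element of $\mathcal K$ with leading term $x^u\,x\,x_{a,c}\,e_i$.

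A term of degree $q$ arises in at most $q$ ways, since the choice of its factor $x_{a,c}$ determines $x$ and then $u$. Therefore

$$
\dim\mathcal K\ge\frac{|B|}{q\binom p2}\binom{p-2}{q-2}(d-1)^{q-2}
=\frac{2(q-1)\,|B|}{p^2(p-1)^2(d-1)^2}\binom pq(d-1)^q.
$$

This contradicts (S.1) unless $B$ is empty.

*Step 4: matching the classes.* We now know that $\mathcal G_0$ contains the $H$ independent polynomials $f_h$. So the $g_i$ are independent and have the same span as the $f_h$. Write one of them as $g=\sum_h\gamma_hf_h$, and let $\mu_j$ denote its tables.

Consider the linear map on $\mathcal R$ that keeps only the monomials containing $x_{j,c}$. It sends $f_h$ to $\lambda_{j,h}(c)x_{j,c}f_h$ and $g$ to $\mu_j(c)x_{j,c}g$. Thus

$$
\sum_h\gamma_h\{\lambda_{j,h}(c)-\mu_j(c)\}\,x_{j,c}f_h=0\qquad\text{for all }j,c.
$$

By (a), any $h$ with $\gamma_h\ne0$ has the same tables as $g$. So each $g_i$ equals some $f_h$. The $g_i$ are distinct, and the result follows. ∎

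## S.2 Proof of Theorem 1

*Step 1: condition (a) of Proposition 1 holds almost everywhere.* The coefficients of the products $x^uf_h$ are polynomials in the parameters. It suffices to find one choice of tables, obeying the equalities but not necessarily positive, at which some maximal minor is nonzero.

Let $\lambda_{j,h}$ be the point mass at $z_{h,j}$. These tables obey the equalities by compatibility, and

$$
x^uf_h=\prod_{j\in\operatorname{supp}u}\{(1+x_{j,u_j})-1\}\prod_{j\notin\operatorname{supp}u}(1+x_{j,z_{h,j}}).
$$

For $|u|\le q$, this represents a signed measure carried by the Hamming ball of radius $q$ around $z_h$. The balls are disjoint. For fixed $h$ the products are independent, because $f_h$ is invertible. So (a) holds at this point, and hence almost everywhere. In particular, the $f_h$ are almost everywhere linearly independent.

*Step 2: a family of alternatives gives condition (b).* Let $\overline\Theta$ be the compact set of all $H$-class LCM parameters. It contains the models with fewer classes, since proportions may be zero. Let $\mathcal N$ be the set of restricted parameters $\theta$ for which some $\bar\theta\in\overline\Theta$ has the same law and is not a relabeling of $\theta$. This relation between $\theta$ and $\bar\theta$ is semialgebraic, and so is $\mathcal N$.

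We use three standard facts (van den Dries, 1998, Chapters 3, 6 and 7):

- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic relation admits a semialgebraic selection.
- A semialgebraic map on an open set is continuously differentiable on a dense open subset.

If $\mathcal N$ has positive measure, there is therefore a nonempty open set $U\subseteq\mathcal N$ with a differentiable choice $\theta\mapsto\bar\theta(\theta)$ of alternatives. On $U$,

$$
\sum_h\nu_hf_h=\sum_i\bar\nu_i\,g_i, \tag{S.3}
$$

where the $g_i$ are the class polynomials of $\bar\theta(\theta)$.

By (3), every first derivative of the right side lies in $\mathcal G_1$. Let $S_h$ be the set of variables private to $h$. Differentiating the left side in $\lambda_{j,h}(c)$, for $j\in S_h$, gives $\nu_hx_{j,c}f_h\in\mathcal G_1$. Differentiating along the simplex gives $f_h-f_{h'}\in\mathcal G_1$ for all $h,h'$. Since $\sum_h\nu_hf_h\in\mathcal G_0$ by (S.3), each $f_h$ lies in $\mathcal G_1$. So (b) holds throughout $U$.

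*Step 3: conclusion.* The distance assumption implies $q<p$. At a point of $U$ where (a) holds, Proposition 1 shows that the $g_i$ are a permutation of the $f_h$. Linear independence and (S.3) then match the proportions. So $\bar\theta(\theta)$ is a relabeling of $\theta$, a contradiction. ∎

## S.3 Proof of Theorem 2

(a) Choose $I$ with $|\mathcal M(I)|<|I|$. By (4), the polynomials $f_h/f_0$, $h\in I$, lie in the span of $\{x^u:u\in\mathcal M(I)\}$. Hence $\sum_h\gamma_hf_h=0$ for some $\boldsymbol\gamma\neq0$. Comparing constant terms gives $\sum_h\gamma_h=0$. The proportions $\boldsymbol\nu+\epsilon\boldsymbol\gamma$ therefore give the same law for all small $\epsilon$.

(b) The case $H=1$ is trivial, so let $H\ge2$. Take $q=\lceil4(p/s)\log(pd)\rceil$, which is at most $5(p/s)\log(pd)$. Then

$$
2v_{2q}\le2(pd)^{2q}\le\chi(\mathbf S).
$$

Apply Hall's marriage theorem to $2v_{2q}$ copies of each class. It gives disjoint sets $U_h\subseteq\mathcal M(\{h\})$, each of size $2v_{2q}$.

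Join two words of $\bigcup_hU_h$ if their distance is at most $2q$. This graph has maximum degree less than $v_{2q}$. Haxell (2001) proved that if the vertices of a graph of maximum degree $\Delta$ are partitioned into nonempty sets of size at least $2\Delta$, then some independent set meets every part. We obtain words $z_h\in U_h$ whose pairwise distances exceed $2q$. They are compatible, since $z_{h,j}=0$ whenever $j\notin S_h$. Theorem 1 applies. ∎

## S.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Put $s=\lfloor\pi p\rfloor$. If $R>R^\star$, then for large $p$,

$$
|\mathcal M([H])|\le v_s\le(p+1)e^{R^\star p}<H,
$$

and Theorem 2(a) applies.

If $R<R^\star$, choose $t\in(0,\pi)$ with $\psi(t)>R$, and put $i=\lfloor tp\rfloor$. There are $N=\binom pi(d-1)^i=e^{\psi(t)p+o(p)}$ words of weight $i$. Each $\mathcal M(\{h\})$ contains $n=\binom si(d-1)^i$ of them, and $n$ grows exponentially in $p$.

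The number of classes whose columns contain a given support of size $i$ is binomial, with mean $\mu=Hn/N$. The ratio $\mu/n$ is exponentially small. By the Chernoff bound, this number exceeds $6\mu+2p$ with probability at most $2^{-2p}$. There are at most $2^p$ supports, so with probability at least $1-2^{-p}$ none of them exceeds the bound.

On that event, double counting gives $|I|\,n\le|\mathcal M(I)|\,(6\mu+2p)$ for every $I$. So $\chi(\mathbf S)\ge n/(6\mu+2p)$ grows exponentially, and Theorem 2(b) applies. ∎

*Corollary 2.* The true law is positive on a finite set, so every Kullback–Leibler neighborhood of it has positive prior mass. By Schwartz (1965), the posterior for the law is consistent.

Remove from $\overline\Theta$ an open neighborhood of the relabelings of $\theta_0$. The remainder is compact and contains no parameter with the true law. Its laws are therefore bounded away from the true law, and its posterior mass tends to zero. ∎

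## S.5 Proof of Theorem 3

*Necessity.* Suppose classes $h$ and $h'$ violate (6). Give them the same tables on $S_h\cap S_{h'}$. By (4), their contribution to $\widehat P/f_0$ is

$$
(\nu_h+\nu_{h'}+\nu_ha+\nu_{h'}a')\prod_{j\in S_h\cap S_{h'}}(1+a_{j,h}).
$$

Here $a$ is the linear form for the variable in $S_h\setminus S_{h'}$, or zero if there is no such variable, and $a'$ is defined likewise.

Move a small mass from $\nu_{h'}$ to $\nu_h$, and rescale $a$ and $a'$ to keep $\nu_ha$ and $\nu_{h'}a'$ fixed. This gives infinitely many parameters with the same matrix, baseline and law. They cannot all be relabelings of one another.

*Sufficiency when the baselines agree.* Consider two representations of the same law, with the same baseline, whose matrices are asymmetric codes. For $T\subseteq[p]$, let $M_T$ be the part of $\widehat P/f_0$ made up of monomials with support exactly $T$. By (4),

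$$
M_T=\sum_{h:\,S_h\supseteq T}\nu_h\prod_{j\in T}a_{j,h},
$$

and the same formula holds for the second representation.

Let $S$ be a column of largest size among both matrices, say $S=S_h$ in the first. Then $M_S=\nu_h\prod_{j\in S}a_{j,h}\ne0$. So the second matrix has a column containing $S$, and by size that column equals $S$.

Fix $j\in S$, and suppose another column $S'$ of either matrix contains $S\setminus\{j\}$. Since $|S'|\le|S|$, we get $|S'\setminus S|\le|S\setminus S'|\le1$, contrary to (6). So on each side only the class with column $S$ contributes to $M_{S\setminus\{j\}}$. It follows that

$$
M_S=a_{j,h}\,M_{S\setminus\{j\}},\qquad M_{S\setminus\{j\}}\ne0.
$$

Because $M_{S\setminus\{j\}}$ does not involve variable $j$, this equation determines $a_{j,h}$. Once all the $a_{j,h}$ are known, $M_S$ determines $\nu_h$. This includes the case $S=\emptyset$.

The two representations thus share a class, with the same column, tables and proportion. Subtract it from both and repeat. The argument did not require the proportions to sum to one, so it matches all the classes.

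*The baselines agree under dominance.* Let the two baselines be $b$ and $\bar b$, and put $D=\{j:b_j\ne\bar b_j\}$. Let $w$ and $\bar w$ be the largest column sizes of the two matrices. Take a column $S=S_h$ of the first matrix with $|S|=w$.

Distinct probability vectors are linearly independent, so we can choose functions $\phi_j(y_j)$ as follows.

- For $j\in S$, $\phi_j$ has mean 0 under $b_j$ and mean 1 under $\lambda_{j,h}$.
- For $j\in D\setminus S$, $\phi_j$ has mean 0 under $\bar b_j$ and mean 1 under $b_j$.
- For all other $j$, $\phi_j=1$.

No other column of the first matrix contains $S$, so $\mathbb E\prod_j\phi_j(y_j)=\nu_h\ne0$. Hence some class of the second representation makes a nonzero contribution to this expectation. For every $j$ in the symmetric difference $S\triangle D$, the function $\phi_j$ has mean 0 under $\bar b_j$. The column of that class must therefore contain $S\triangle D$, so $|S\triangle D|\le\bar w$.

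Average this inequality over $S$, using the distribution in the definition of baseline dominance. This gives

$$
w+\sum_{j\in D}\{1-2\,\mathbb P(j\in S)\}\le\bar w.
$$

If $D$ is nonempty, then $w<\bar w$. By symmetry also $\bar w<w$, which is impossible. So $D$ is empty, and the previous part applies. ∎

## S.6 Proof of Corollary 3

*Upper bound.* By Theorem 3, the matrix is an asymmetric code. Condition (6) makes the families $\{S_h\}\cup\{S_h\setminus\{j\}:j\in S_h\}$ pairwise disjoint, so

$$
\sum_h(|S_h|+1)\le2^p.
$$

By Hoeffding's inequality, only $o(2^p/p)$ subsets of $[p]$ have fewer than $p/2-p^{2/3}$ elements. The upper bound follows.

*Lower bound.* Let $p\ge8$, $w=\lceil p/2\rceil-1$ and $A=\{1,\dots,w-1,w+1\}$. Take the $p$ cyclic shifts of $A$ as columns. The shift by one omits the elements $1$ and $w+1$ of $A$. A shift by $k$, where $2\le k\le p/2$, omits $1$ and $2$. So these columns satisfy (6). Each variable belongs to exactly $w<p/2$ of them.

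Following Varshamov and Tenengolts (1965), group the sets of size at most $w-2$ by the sum of their elements modulo $p+1$. Two distinct sets that violate (6) have different residues, so each group is an asymmetric code. Add the largest group to the columns. It has at least

$$
\frac1{p+1}\sum_{i\le w-2}\binom pi=\Big(\tfrac12-o(1)\Big)\frac{2^p}{p}
$$

members. Each is smaller than every shift of $A$ by at least two elements. The resulting matrix is a baseline-dominant asymmetric code, and Theorem 3 applies. ∎

## S.7 Proof of Theorem 4

(a) Consider one layer with $K$ traits and any fixed positive law $\boldsymbol\nu$ on $\{0,1\}^K$. If its children are latent, take $d=2$ below.

*Step 1: a compatible code.* Put $r=\lceil C'\sqrt K\log(2K)\rceil$ and $p'=K+r$. For $C'$ large enough in terms of $d$,

$$
r^2>15\,p'\log^2(p'd)\qquad\text{for all }K\ge1. \tag{S.4}
$$

To see this, use $p'\le2K$ when $r\le K$. When $r>K$, use $p'\le2r$ and the fact that $r\ge C'\log2$ is large.

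Choose $C$ so that the layer has at least $r+1$ fully connected children. Select the $K$ children in $\mathbf G_1$ together with $r$ fully connected ones, and call another fully connected child $y_0$. The selected children form a restricted LCM on $p'$ variables, with at least $r$ private variables per class.

Put $q=\lceil4(p'/r)\log(p'd)\rceil$. By (S.4), the number of binary vectors of length $p'$ and weight at most $2q$ is at most

$$
(p'd)^{2q}\le\exp\{10(p'/r)\log^2(p'd)\}<2^r.
$$

Choose words $z_\alpha=(\alpha,u_\alpha)\in\{0,1\}^{K+r}$ one at a time, for $\alpha\in\{0,1\}^K$. A value of $u_\alpha$ is forbidden if $z_\alpha$ would differ from an earlier word by a binary vector of weight at most $2q$. That vector determines the earlier word, and hence the forbidden value. So fewer than $2^r$ values are forbidden, and the construction can be completed.

The words are compatible, because trait $k$ is a parent of the $k$th child in $\mathbf G_1$. Theorem 1 therefore applies to the selected children.

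*Step 2: fixed proportions.* Given $y_0=1$, the selected children follow the same restricted LCM, with class weights proportional to $\nu_\alpha\lambda_{0,\alpha}(1)$. The map from the tables of $y_0$ to these normalized weights is a submersion into the simplex, so preimages of null sets are null. Hence, for almost all tables, the conditional model is identifiable among all LCMs and its class polynomials $f_\alpha$ are linearly independent.

Now take any LCM for all the children that has at most $2^K$ classes and the true law. Conditioning on $y_0=1$ shows that it has exactly $2^K$ classes. After relabeling, their tables on the selected children are the true ones. Linear independence of the $f_\alpha$ then gives $\bar{\boldsymbol\nu}=\boldsymbol\nu$. For every unselected child $j$ and every category $c$,

$$
\sum_\alpha\nu_\alpha\lambda_{j,\alpha}(c)f_\alpha=\sum_\alpha\nu_\alpha\bar\lambda_{j,\alpha}(c)f_\alpha,
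$$

so the remaining tables agree as well.

*Step 3: all layers.* The law of layer $m$ is positive and depends only on deeper parameters. For each value of those parameters, the exceptional tables for the children of layer $m$ form a null set. The full exceptional set is semialgebraic, hence measurable, and Fubini's theorem proves (a).

(b) Discard a further null set so that every child has different tables at different configurations of its parents. By (a), the first latent layer of the other pyramid has width exactly $K_1$. Moreover, some bijection of $\{0,1\}^{K_1}$ matches the tables and proportions of the two models.

A pure child in the other pyramid has exactly two distinct tables, so it has exactly one parent in the true pyramid. Each coordinate of the bijection is therefore a true coordinate or its complement. Bijectivity forces these coordinates to be distinct. The parents of each child are the coordinates on which its table depends, so the graphs agree too.

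After this relabeling, the two first latent layers have the same law. Repeating the argument layer by layer proves (b). ∎

## S.8 Proof of Proposition 2

Let $G_k$ be the set of children of trait $k$, and let $L$ be the common size of these sets. Identify a pattern with its set $\alpha$ of active traits. The layer is a CLCM with columns $S_\alpha=\bigcup_{k\in\alpha}G_k$, for $|\alpha|\le t$.

If $k\in\alpha\setminus\alpha'$, then $|S_\alpha\setminus S_{\alpha'}|\ge|G_k\setminus S_{\alpha'}|\ge2$. So the columns form an asymmetric code. The $3t$ traits with disjoint sets of children give three disjoint columns of the largest possible size $tL$, so the matrix is baseline-dominant.

By Theorem 3, the columns, baseline, tables and proportions are identified. The sets $G_k$ are exactly the minimal nonempty columns, and $\alpha=\{k:G_k\subseteq S_\alpha\}$. This recovers $K$, the graph and the pattern of each class.

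For existence, put $L'=\lceil(t+1)\log_2K\rceil+1$ and form $L'$ groups of $2t$ variables. Let each of $K-3t$ traits choose one child from each group, uniformly and independently. The children of a given trait are all covered by $t$ or fewer specified other traits with probability at most $2^{-L'}$. Since $K^{t+1}2^{-L'}<1$, some outcome has no such covering.

Give each of the remaining $3t$ traits $L'$ new children of its own, and then duplicate every child. The resulting graph is $t$-separating and has $p=10tL'=O(t^2\log K)$. ∎
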